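# Sharp limits of envelope quadratic discriminant analysis for two normal classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Envelope discriminant analysis assumes that the classes differ only on a $u$-dimensional subspace of $\mathbb R^p$ that reduces their covariance matrices. Its efficiency theory holds $p$ and $u$ fixed, so it does not say how many observations the method needs, or whether another classifier needs fewer. We study these questions for two equally likely normal classes with bounded separation and a nondegenerate discriminant function, when $u$ is known. For every spectrum of the averaged covariance matrix, the minimax excess error with $n$ observations per class is, in probability, of order $\min\{1,(p+u^2+um)/n\}$. Here $m$ is the largest number of log-eigenvalues in an interval of length $u^{-1/2}$. In particular, every spectrum with bounded condition number requires at least order $p\sqrt u$ observations. The ENDS-QDA rule of Zhang and Mai, computed at a global maximum of the likelihood, attains the minimax rate once its intercept is corrected on a held-out sample. Without the correction, its sample size for consistency exceeds the optimum by a factor of at most order $\sqrt u$. An ill-conditioned example attains this factor: the error of the original rule tends to $1/2$, while that of the corrected rule tends to the Bayes error.

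**Key Words:** Envelope Models; Minimax Lower Bound; Quadratic Discriminant Analysis; Sample Eigenvectors; Sufficient Dimension Reduction.

## 1 Introduction

### 1.1 Envelopes in discriminant analysis

Quadratic discriminant analysis (QDA) fits a normal distribution to each class, at a cost of order $p^2$ parameters. Likelihood-based sufficient dimension reduction (Cook and Forzani, 2009) lets the discriminant function depend on only $u$ linear combinations of the predictors, which leaves order $pu$ parameters in that function. Envelope models (Cook et al., 2010) further require the relevant subspace to reduce a covariance matrix. The covariance then carries information about where the subspace lies.

Zhang and Mai (2019) brought this idea to classification through the envelope discriminant subspace (ENDS). They derived the maximum likelihood estimator (MLE) for the ENDS-QDA model and proved that, in fixed dimension, its asymptotic covariance is no larger than that of standard QDA. They describe the saving as a drop from order $p^2$ parameters to order $u^2$. The subspace must also be learned, however, in the presence of an unrestricted $(p-u)\times(p-u)$ nuisance covariance.

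In this paper we determine that cost for two balanced normal classes, under the conditions of Section 2. We prove a lower bound for all classifiers and show that the fitted ENDS-QDA discriminant function matches it, apart from an additive constant. That constant can ruin the classifier, but it is easy to estimate.

### 1.2 Review of related work

The closest minimax theory that we know is that of Cai and Zhang (2021). They prove lower bounds of order $p/n$ for QDA without sparsity. For sparse QDA with bounded eigenvalues, they find the rate up to a factor $\log^2 n$. Spiked covariance models are treated by Sifaou et al. (2020) and Chen and Tang (2021). Envelope regression in growing dimension has been studied under sparsity (Zhu and Su, 2020) and with regularization (Kwon and Zou, 2023). In fixed-dimensional regression, Cook et al. (2013) showed that the gain from an envelope depends on the spectrum and can vanish for spherical predictors. Our bounds allow $u$ to grow, lose no logarithmic factor, and assume no sparsity, eigenvalue gap or bound on the condition number.

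Two ideas behind our correction have precedents. Principal component scores behave differently on new data than on training data (Lee et al., 2010; Abrahamsen and Hansen, 2011). Plug-in discriminant rules can also need a correction for dimension (Yang and Cheng, 2018), and Bing and Wegkamp (2022) repair the intercept of a linear rule with a held-out sample. Our contribution on this point is to size the defect for ENDS-QDA and to prove that nothing else in the rule is suboptimal in rate.

Section 2 defines the model and its effective dimension. Section 3 gives the lower bound. Section 4 treats the MLE, the correction and the example. Section 5 is a short discussion, and the Appendix contains all proofs.

## 2 Definition of the effective dimension

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\|h\|_2^2=\mathrm Eh(X)^2$ for a function $h$. In the symbol $\mp$, the upper sign refers to class 1.

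### 2.1 The model assumptions

Let $Y$ be uniform on $\{1,2\}$ and $X\mid(Y=k)\sim N(\mu_k,\Sigma_k)$, with $\Sigma_k>0$. We observe $n$ independent vectors from each class. For a known $1\le u<p$, the ENDS-QDA model asks for an orthogonal matrix $(\Gamma,\Gamma_0)$, with $\Gamma\in\mathbb R^{p\times u}$, such that
$$\mu_2-\mu_1\in\mathrm{span}(\Gamma),\qquad \Sigma_k=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.\tag{2.1}$$
Put
$$\Sigma=\tfrac12(\Sigma_1+\Sigma_2),\qquad \delta=\Sigma^{-1/2}(\mu_2-\mu_1),\qquad A=\tfrac12\Sigma^{-1/2}(\Sigma_2-\Sigma_1)\Sigma^{-1/2},$$
and $\Phi(A)=-\frac12\log\det(I-A^2)$. Let $q$ be the log-likelihood ratio of class 2 to class 1. The Bayes rule chooses class 2 when $q>0$. We write $R(\phi)$ for the error rate of a classifier $\phi$ minus the Bayes error.

Fix $L\ge1$. We assume
$$|\delta|^2/8+\Phi(A)/2\le L,\tag{2.2}$$
$$\mathrm E|\Sigma^{1/2}\nabla q(X)|^{-4}\le L.\tag{2.3}$$
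The left side of (2.2) is the Bhattacharyya distance between the classes, so (2.2) holds whenever the Bayes error is at least $e^{-L}/2$. Condition (2.3) plays the role of a margin condition. It holds, for instance, if $\delta$ has a component of length at least one in the null space of $A$.

For $\lambda\in(0,\infty)^p$, let $\mathcal P(\lambda,u)$ be the set of populations that satisfy (2.1)–(2.3) and for which $\Sigma$ has eigenvalues $\lambda$.

### 2.2 Counting nearby eigenvalues

**Definition 1.** *Let $b=u^{-1/2}$. For a matrix $M>0$, let $m(M)$ be the largest number of eigenvalues of $\log M$, counted with multiplicity, in a closed interval of length $b$. With $m=m(\Sigma)$, the effective dimension is*
$$D=p+u^2+um.$$

The number $D$ depends only on $\lambda$ and $u$.

## 3 A lower bound for all classifiers

### 3.1 The bound

**Proposition 1.** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $1\le u<p$ and $\lambda$, every classifier $\widehat\phi$ built from the sample satisfies*
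$$\sup_{\mathcal P(\lambda,u)}\Pr\{R(\widehat\phi)\ge c\min(1,D/n)\}\ge 1/2.$$

The classifier is allowed to know $\lambda$. Thus consistency, uniformly over $\mathcal P(\lambda,u)$, requires $n/D\to\infty$.

### 3.2 Illustration of the possible gain

If $\Sigma$ has condition number $\kappa$, its log-eigenvalues are covered by at most $1+\sqrt u\log\kappa$ intervals of length $b$. Hence
$$D\ \ge\ p+u^2+\frac{pu}{1+\sqrt u\log\kappa}.\tag{3.1}$$
Equally spaced log-eigenvalues give equality up to a constant. Table 1 lists three cases.

| Spectrum of $\Sigma$ | Order of $D$ |
|---|---|
| All eigenvalues equal | $pu$ |
| Equal log-spacing, $\kappa>1$ fixed | $u^2+p\sqrt u$ |
| Equal log-spacing, $\log\kappa\ge\sqrt u$ | $u^2+p$ |

Table 1: The effective dimension for three spectra.

When $\kappa$ is bounded, the reducing condition therefore saves at most a factor of order $\sqrt u$ on the count $pu$.

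The width $u^{-1/2}$ has a simple interpretation. Under (2.2), a variance contrast spread over $u$ directions has relative size of order at most $u^{-1/2}$ in each. Suppose a material and an immaterial eigenvalue differ by less than this. Then the covariance reveals less about a rotation between their eigenvectors than the class labels do. Up to order $um$ such rotations must be estimated with little help from the reducing condition.

## 4 Optimality and correction of ENDS-QDA

### 4.1 The MLE

Let $\overline X_k$ and $S_k$ be the class sample means and covariances, with divisor $n$. Put $S=(S_1+S_2)/2$, and let $S_X$ be the covariance of the combined sample. The estimator of Zhang and Mai (2019, equation (4.8)) is a minimizer $\widehat\Gamma$ of
$$F(G)=\log\det(G^TS_X^{-1}G)+\tfrac12\sum_{k=1}^2\log\det(G^TS_kG),\qquad G^TG=I_u.\tag{4.1}$$
Throughout, $\widehat\Gamma$ is any global minimizer. The fitted discriminant function $\widehat q(x)$ is the log-likelihood ratio of the two laws $N(\widehat\Gamma^T\overline X_k,\widehat\Gamma^TS_k\widehat\Gamma)$, evaluated at $\widehat\Gamma^Tx$. Its quadratic term is $x^T\widehat\Delta x$, where
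$$\widehat\Delta=\tfrac12\widehat\Gamma\{(\widehat\Gamma^TS_1\widehat\Gamma)^{-1}-(\widehat\Gamma^TS_2\widehat\Gamma)^{-1}\}\widehat\Gamma^T.$$
The ENDS-QDA rule $\widehat\phi_{\rm ENDS}$ chooses class 2 when $\widehat q>0$.

**Proposition 2.** *Assume (2.1) and (2.2), and put $\beta=\mathrm{tr}\{\widehat\Delta(\Sigma-S)\}$. For each $\alpha\in(0,1)$ there is $C=C(\alpha,L)$ such that, if $n\ge CD$, then with probability at least $1-\alpha$,*
$$\|\widehat q-\beta-q\|_2^2\le C\frac Dn,\qquad \beta^2\le C\frac Dn\Big(1+\frac{up}n\Big).$$

The likelihood thus adapts to the spectrum without a tuning parameter. The result does not require recovery of $\mathrm{span}(\Gamma)$, and $n$ may be far smaller than the number of nuisance parameters.

### 4.2 The corrected rule

Let $S'$ be the analogue of $S$ from an independent sample of the same size, obtained for example by halving the data. Define $\widehat\phi_{\rm cor}$ to choose class 2 when
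$$\widehat q(x)>\widehat\beta,\qquad \widehat\beta=\mathrm{tr}\{\widehat\Delta(S'-S)\}.\tag{4.2}$$

**Proposition 3.** *Assume (2.1)–(2.3). For each $\alpha\in(0,1)$ there is $C=C(\alpha,L)$ such that, if $n\ge CD$, then with probability at least $1-\alpha$,*
$$R(\widehat\phi_{\rm cor})\le C\frac Dn,\qquad R(\widehat\phi_{\rm ENDS})\le C\frac Dn\Big(1+\frac{up}n\Big).$$

Since $R\le1$ always, Propositions 1 and 3 show that $\min(1,D/n)$ is the minimax rate in probability for every spectrum.

The original rule attains this rate once $n\ge Cup$, in agreement with the fixed-dimensional theory. It is consistent when $n\gg D+\sqrt{upD}$, and $D+\sqrt{upD}\le2\sqrt u\,D$. No classifier can therefore reduce its sample size for uniform consistency by more than a factor of order $\sqrt u$.

### 4.3 An example attaining the largest improvement

**Example 1.** *Let $\Sigma$ have $u$ eigenvalues equal to 1, with eigenvectors $\Gamma$, and let all its other eigenvalues be at least 4. For a fixed $\tau>0$ and $u>\tau^2$, take $\mu_1=\mu_2$ and $\Sigma_k=\Sigma\mp\tau u^{-1/2}\Gamma\Gamma^T$.*

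**Proposition 4.** *Consider a sequence of populations as in Example 1, with $D^2/p\ll n\ll p\sqrt u$. They eventually satisfy (2.1)–(2.3), with $L$ depending only on $\tau$. The Bayes error tends to $\Pr\{N(0,1)>\tau/\sqrt2\}$. In probability, the error rate of $\widehat\phi_{\rm cor}$ tends to the same limit, while the error rate of $\widehat\phi_{\rm ENDS}$ tends to $1/2$.*

For instance, let $p\ge u^2$ and let the other eigenvalues be $4,4^2,\dots,4^{p-u}$. Then $m=u$ and $D\le3p$. The corrected rule is consistent when $n\gg p$, but the original rule does no better than guessing throughout $p\ll n\ll p\sqrt u$. So the factor $\sqrt u$ is attained. A large $\tau$ makes the limiting Bayes error as small as desired.

The cause is that the likelihood pulls the subspace toward the lowest sample eigenvectors. Along these, the training variance understates the true variance by a proportion of order $p/n$. The discriminant function adds $u$ such errors, each with weight of order $u^{-1/2}$. Nearly every new observation then appears to come from the more dispersed class.

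## 5 Discussion

In the setting studied here, a change of intercept captures all of the possible improvement in the minimax rate of ENDS-QDA. The remaining error is governed by how many eigenvalues fall within relative distance $u^{-1/2}$ of one another.

The example with $D\asymp p$ is very ill-conditioned, as (3.1) shows it must be. For bounded condition number, our bounds limit the improvement to order $u^{1/4}$, and we do not claim that this is attained. The results concern a global minimizer of (4.1) and give no algorithm for finding one. We have not treated more than two classes, selection of $u$, or the regularized objective that Zhang and Mai propose for small classes.

# Appendix

Constants $c,C$, and those implied by $\lesssim$, depend at most on $L$ and $\alpha$. A bound on a random quantity holds outside an event whose probability is a small fixed fraction of $\alpha$. Only finitely many such events occur.

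## A Preliminaries

We use the following published results.

1. For a polynomial of bounded degree in a normal vector, each $L^s$ norm with $s<\infty$ is at most a constant, depending on $s$ and the degree, times the $L^2$ norm (Janson, 1997).
2. A 1-Lipschitz function of a uniform orthonormal $k$-frame in $\mathbb R^N$, $k<N$, is subgaussian about its mean with scale $C/\sqrt N$ (Meckes, 2019, Chapter 5). The same holds for a matrix of independent $N(0,1/N)$ entries.
3. Dudley's inequality bounds the expected supremum of the increments of a subgaussian process by $C\int\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number. The dual Sudakov inequality covers the Euclidean unit ball by $\exp\{C(\mathrm E\|\xi\|_\circ/\eta)^2\}$ balls of radius $\eta$ in any norm $\|\cdot\|_\circ$, where $\xi$ is standard normal. See Ledoux and Talagrand (1991).
4. For a density $e^{-V}$ with $\nabla^2V>0$, we have $\mathrm{var}(f)\le\mathrm E\{\nabla f^T(\nabla^2V)^{-1}\nabla f\}$ (Brascamp and Lieb, 1976).

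Let $U$ be a block with $u$ columns of either matrix in item 2. Let $K$ be a fixed matrix of the same size, and let $\circ$ denote the entrywise product. For a unit vector $x$, the function $|(K\circ U)x|$ has second moment at most $\max_i|K_{\cdot i}|^2/N$ and Lipschitz constant at most $\max|K_{ji}|$. A $1/2$-net of $5^u$ vectors $x$ gives
$$\mathrm E\|K\circ U\|\lesssim N^{-1/2}\big(\max_i|K_{\cdot i}|+\sqrt u\max_{j,i}|K_{ji}|\big).\tag{A.1}$$

For a $k\times k$ Wishart matrix $M$ with $\nu>k+1$ degrees of freedom, the Hessian in item 4 is the form $B\mapsto\frac12(\nu-k-1)\mathrm{tr}(M^{-1}BM^{-1}B)$. Hence, for any scale matrix,
$$\mathrm{var}\{\mathrm{tr}f(M)\}\le\frac2{\nu-k-1}\,\mathrm E\|Mf'(M)\|_F^2.\tag{A.2}$$

**Lemma 1.** *Let $g$ be a polynomial map of degree at most three from $\mathbb R^d$ into a Euclidean space. For $0<\eta\le\varepsilon$, the part of its image in any ball of radius $\varepsilon$ has an $\eta$-net of size at most $(C\varepsilon/\eta)^{Cd}$.*

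*Proof.* Centre the ball at zero. The sets $\{(\xi,t):\xi^Tg(\theta)+t\varepsilon>0\}$, indexed by $\theta$, have VC dimension at most $Cd$ (Warren, 1968; Goldberg and Jerrum, 1995). Under the standard normal law, the symmetric difference of two of them has probability $1/\pi$ times the angle between $(g(\theta),\varepsilon)$ and $(g(\theta'),\varepsilon)$. Inside the ball this angle is at least $|g(\theta)-g(\theta')|/(2\varepsilon)$. By Haussler (1995), a class of VC dimension $v$ has at most $e(v+1)(2e/s)^v$ members that are pairwise $s$-separated in probability. ∎

Finally, let $\Theta(A)=\nabla\Phi(A)=A(I-A^2)^{-1}$. The log-likelihood ratio of the laws $N(\mp\delta/2,I\mp A)$ is
$$\ell(z;\delta,A)=\langle\Theta,zz^T-I\rangle+w^Tz+w_0,\tag{A.3}$$
where $w=(I-A^2)^{-1}\delta$ and $w_0=\delta^T\Theta\delta/4+\mathrm{tr}(\Theta-\operatorname{artanh}A)$.

On $\{\|A\|\le1-c\}$, the Hessian of $\Phi$ lies between $I$ and $CI$. Where also $|\delta|+\|A\|_F\le C$, the triple $(\Theta,w,w_0)$ is Lipschitz in $(\delta,A)$ for the Euclidean and Frobenius norms. For $w_0$, this uses that $x/(1-x^2)-\operatorname{artanh}x$ has derivative $O(|x|)$. Condition (2.2) places the true parameters in such a set.

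## B Proof of Proposition 1

Write $x=(x_1,z)$, and let $\gamma$ be the standard normal density.

**Lemma 2.** *Consider two normal populations whose class means are bounded and whose class covariances are within $1/2$ of $I$ in Frobenius norm. Suppose their discriminant functions are $q=a\{x_1-g(z)\}$ and $q'=a'\{x_1-g'(z)\}$, with $a,a'\ge1/2$. Then the two excess errors of any classifier sum to at least $c\|g-g'\|_{L^2(\gamma)}^2$.*

*Proof.* In terms of the class densities, the sum is at least
$$\tfrac12\int_{qq'<0}\min(|f_2-f_1|,|f_2'-f_1'|).$$
Let $\eta=\|g-g'\|_{L^2(\gamma)}$. By item 1 and the Paley–Zygmund inequality, $|g-g'|\ge\eta/2$ on a set of $z$ with probability at least $c$.

The polynomials $\log(f_k/\gamma)$ and $\log(f_k'/\gamma)$ are bounded in $L^2(\gamma)$, and hence so are $g$ and $g'$. Use Markov's inequality to discard at most half of the set. On the rest, $g(z)$, $g'(z)$ and the coefficients of these polynomials in $x_1$ are bounded.

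For such $z$, let $x_1$ range over the middle third of the interval between $g(z)$ and $g'(z)$. There $qq'<0$ and $|q|,|q'|\ge\eta/12$, and all four densities exceed $c\gamma(z)$. Now integrate, using $|f_2-f_1|\ge|q|\min(f_1,f_2)$. ∎

For small $\varepsilon$, we construct families of at least $8^d$ populations. Within each family, the pairwise Kullback–Leibler divergences are $O(\varepsilon^2)$ per observation, and $\|g-g'\|_{L^2(\gamma)}\ge c\varepsilon$. By Lemma 2, a classifier with excess error below a small multiple of $\varepsilon^2$ identifies the population. With $\varepsilon^2=c\min(1,d/n)$, Fano's inequality shows that identification fails with average probability at least
$$1-\frac{Cn\varepsilon^2+\log2}{d\log8}\ge\frac12.$$
It remains to achieve $d\gtrsim D$.

Let $\Lambda=\mathrm{diag}(\lambda)$. Take an orthogonal $O$ and a symmetric $A_0$ supported on coordinates $2,\dots,u$, with $\|A_0\|_F\le1/4$. Let the classes be the images of $N(\mp e_1/2,I\mp A_0)$ under $O\Lambda^{1/2}$. This population lies in $\mathcal P(\lambda,u)$. We multiply all data by $\Lambda^{-1/2}$, so that the classes become images under $T=\Lambda^{-1/2}O\Lambda^{1/2}$.

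*Family 1: $d=p-1$.* Put the smallest eigenvalue first and set $A_0=0$. For $\theta\perp e_1$ with $|\theta|\le\varepsilon$, take
$$T=\exp(\lambda_1\Lambda^{-1}\theta e_1^T-e_1\theta^T).$$
Conjugating the exponent by $\Lambda^{1/2}$ makes it skew-symmetric, so $O$ is orthogonal. Also $\|T-I\|_F\lesssim\varepsilon$, which bounds the divergences. The discriminant function is $e_1^TT^{-1}x$. Its coefficient vector is $e_1+\theta$ plus a remainder of size $O(\varepsilon^2)$ that is $O(\varepsilon)$-Lipschitz in $\theta$. A maximal $\varepsilon/8$-separated set of $\theta$ has at least $8^d$ points and gives the required separation.

*Family 2: $d=u(u-1)/2$, for $u\ge2$.* Take $O=I$, and let $A_0$ range over a maximal $\varepsilon/8$-separated subset of $\{\|A_0\|_F\le\varepsilon\}$. The divergences are $O(\varepsilon^2)$. By (A.3) and the strong convexity of $\Phi$,
$$\|g-g'\|_{L^2(\gamma)}\ge\|\Theta(A_0)-\Theta(A_0')\|_F\ge\|A_0-A_0'\|_F.$$

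*Family 3: $d=(m-u)(u-1)$, for $u\ge2$ and $m\ge2u$.* Reorder and rescale so that $\lambda_1,\dots,\lambda_m\in[1,e^b]$. Let $\Pi$ project onto coordinates $2,\dots,u$, and put $A_0=b\Pi/4$. On coordinates $2,\dots,m$, let
$$O=\exp\begin{pmatrix}0&-Z^T\\Z&0\end{pmatrix},\qquad Z\in\mathbb R^{(m-u)\times(u-1)},\quad\|Z\|\le\varepsilon,$$
and let $O$ be the identity elsewhere.

A normal matrix with entry variance $\varepsilon^2/\{16(m-u)\}$ satisfies $\|Z\|\le\varepsilon$ with probability at least $1/2$. Bounding its density by its maximum shows that every Frobenius ball of radius $c\varepsilon\sqrt u$ has probability at most $16^{-d}$. So there are $8^d$ admissible matrices $Z$ that are $c\varepsilon\sqrt u$-separated.

We have $\|O-I\|_F\le\varepsilon\sqrt{2u}$. Comparing entries gives $\|T-O\|_F\le b\|O-I\|_F\lesssim\varepsilon$. Thus $T(I\mp A_0)T^T$ is within $C\varepsilon$ of $I\mp A_0$ in Frobenius norm. The means do not move, so the divergences are $O(\varepsilon^2)$.

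The quadratic part of $g$ is a multiple, of order $b$, of $\Lambda^{1/2}O\Lambda^{-1}\Pi O^T\Lambda^{1/2}$. Therefore
$$\|g-g'\|_{L^2(\gamma)}\gtrsim b\|(I-O'\Pi O'^T)O\Lambda^{-1}\Pi\|_F\gtrsim b\|O\Pi O^T-O'\Pi O'^T\|_F\gtrsim b\|Z-Z'\|_F\gtrsim\varepsilon.$$
For the third inequality, the derivative of $Z\mapsto O\Pi O^T$ at zero is $\sqrt2$ times an isometry. It changes by $O(\varepsilon)$ on the convex set $\{\|Z\|\le\varepsilon\}$.

If Family 3 is unavailable, then $um\le\max(p,2u^2)$. In all cases, the largest available $d$ is at least $cD$. ∎

## C Proof of Proposition 2

Put $r^2=D/n$, which we may take to be small, and $\nu=2(n-1)$. We construct a subspace at which the objective is small. We then bound the noise over all subspaces that could do as well.

### C.1 Whitening

Define
$$\widehat\delta=S^{-1/2}(\overline X_2-\overline X_1),\quad\widehat A=\tfrac12S^{-1/2}(S_2-S_1)S^{-1/2},\quad W=\Sigma^{1/2}S^{-1/2},\quad\Psi=W^TW-I.$$
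Standard bounds for normal samples (Vershynin, 2018, Chapter 4) give
$$\|\Sigma_k^{-1/2}S_k\Sigma_k^{-1/2}-I\|+|\Sigma^{-1/2}(\overline X_k-\mu_k)|\lesssim\sqrt{p/n},$$
$$\|\Gamma^T\Sigma^{-1/2}(S_k-\Sigma_k)\Sigma^{-1/2}\Gamma\|\lesssim\sqrt{u/n}.$$
In particular, $\|\Psi\|\lesssim\sqrt{p/n}$, $\|\widehat A\|\le1-c$ and $|\widehat\delta|\lesssim1$.

Let $N=\Gamma^T\Sigma^{-1/2}S\Sigma^{-1/2}\Gamma$, so that $\|N-I\|_F\lesssim r$. Then $H_*=W^{-1}\Gamma N^{-1/2}$ is an orthonormal basis of $S^{1/2}\mathrm{span}(\Gamma)$. Put
$$P_*=H_*H_*^T,\qquad A_*=P_*\widehat AP_*,\qquad\Theta_*=\Theta(A_*),\qquad O=H_*\Gamma^T.$$
The preceding bounds, with $W^T-W^{-1}=\Psi W^{-1}$ and $H_*^T\Psi H_*=N^{-1}-I$, yield
$$\|WO-\Gamma\Gamma^T\|_F+\|A_*-OAO^T\|_F+|\widehat\delta-O\delta|+\|P_*\Psi P_*\|_F\lesssim r.\tag{C.1}$$

For orthonormal $G\in\mathbb R^{p\times u}$, let $P^{(s)}$ project onto $S^{s/2}\mathrm{span}(G)$. Write $P=P^{(1)}$, $P'=P^{(-1)}$ and
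$$J(G)=\log\det(G^TSG)+\log\det(G^TS^{-1}G).$$
We have $S_X=S^{1/2}(I+\widehat\delta\widehat\delta^T/4)S^{1/2}$ and $S_k=S^{1/2}(I\mp\widehat A)S^{1/2}$. Up to an additive constant, which we drop,
$$F(G)=J(G)+\log\{1+|(I-P')\widehat\delta|^2/4\}-\Phi(P\widehat AP).\tag{C.2}$$

**Lemma 3.** *For every $G$, we have $\|P-P'\|_F^2\le2J(G)$. There is also a rank-$u$ orthogonal projection $P^\circ$ with*
$$\|P-P^\circ\|_F^2\le2J(G),\qquad\|(I-P^\circ)(\log S)P^\circ\|_F^2\le J(G).$$

*Proof.* Let $g(s)=\log\det(G^TS^sG)$. Differentiation gives $g''(s)=\|(I-P^{(s)})(\log S)P^{(s)}\|_F^2$. Since $J=g(1)+g(-1)-2g(0)$, we have $J=g''(s_0)$ for some $s_0\in(-1,1)$. Take $P^\circ=P^{(s_0)}$.

If $\vartheta_i$ are the principal angles between $P$ and $P^{(s)}$, then
$$\tfrac12\|P-P^{(s)}\|_F^2\le-\sum_i\log\cos^2\vartheta_i=g(1)+g(s)-2g\{(1+s)/2\}.$$
By convexity, the right side is nonincreasing on $[-1,1]$. At $s=-1$ it equals $J$. ∎

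### C.2 Counting sample eigenvalues

Let $M_1=\Gamma^TS\Gamma$ and $M_0=\Gamma_0^TS\Gamma_0$. The next lemma is an estimate of the type introduced by Wegner (1981). Its proof uses the resolvent method described by Pastur and Shcherbina (2011).

**Lemma 4.** *We have $\mathrm E\,m(M_0)\lesssim m+u$ and $m(S)\le m(M_0)+u$. Consequently $u\,m(M_0)+u\,m(S)\lesssim D$.*

*Proof.* The second claim is Cauchy interlacing. For the first, rotate and rescale $M_0$ to a matrix $M$ such that $\nu M$ is Wishart with $\nu$ degrees of freedom and scale $\mathrm{diag}(\omega_j)$. The $\omega_j$ are the eigenvalues of $\Omega_0$ times an arbitrary common factor. Set
$$z=e^{\mathrm ib},\quad\mathcal R=(M-z)^{-1},\quad K=\mathrm E\,\mathrm{tr}(M\mathcal R\mathcal R^*),\quad T=1-\nu^{-1}\mathrm{tr}(M\mathcal R),\quad v=\mathrm ET/z.$$
Normal integration by parts gives
$$\mathrm E(M\mathcal R)_{jj}=\omega_j\mathrm E(T\mathcal R_{jj})-\omega_j\nu^{-1}\mathrm E(M\mathcal R^2)_{jj}.$$
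Using $M\mathcal R=I+z\mathcal R$, we obtain
$$\mathrm E(M\mathcal R)_{jj}=\frac{v-\epsilon_j}{v-1/\omega_j},\qquad\epsilon_j=\mathrm E\{(T-\mathrm ET)\mathcal R_{jj}\}-\nu^{-1}\mathrm E(M\mathcal R^2)_{jj}.\tag{C.3}$$

Now $\nu v=(\nu-p+u)/z+\mathrm E\,\mathrm{tr}(z-M)^{-1}$. Hence $v=|v|e^{-\mathrm i\vartheta}$ with $b\le\vartheta<\pi$, and $|\mathrm{Im}\,v|\ge(\sin b)/2$. With $t_j=\log(\omega_j|v|)$,
$$\mathrm{Im}\frac v{v-1/\omega_j}=\frac{\sin\vartheta}{2\cosh t_j-2\cos\vartheta}.$$
As a function of $t_j$, this is even and unimodal, with maximum at most $1/b$ and integral $\pi-\vartheta$. Its sum over $j$ is therefore at most $6m/b$.

For $x>0$ we have $x/|x-z|^2\lesssim b^{-2}$, so (A.2) gives $\mathrm{var}(T)\lesssim K/(\nu^3b^2)$. Also $|\mathcal R_{jj}|\le1/\sin b$ and $\mathrm E\|M\mathcal R^2\|_*=K$. Summing the imaginary parts of (C.3) gives
$$K\sin b\lesssim\frac mb+\frac1b\Big(\frac{p\sqrt K}{\nu^{3/2}b^2}+\frac K\nu\Big).$$
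For $y=b^2K$, this reads $y\lesssim m+(p/\nu)(u^3/\nu)^{1/2}\sqrt y+uy/\nu$. Since $(p+u^2)/\nu$ is small, $y\lesssim m+u$.

Each log-eigenvalue in $[-2b,2b]$ contributes at least $c/b^2$ to $\mathrm{tr}(M\mathcal R\mathcal R^*)$. The scale factor was arbitrary, so every interval of length $4b$ contains $O(m+u)$ log-eigenvalues in expectation.

Finally, let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $l\in\mathbb Z$, put $N_l=\mathrm{tr}\,\chi(b^{-1}\log M-l)$. By (A.2), $\sum_l\mathrm{var}(N_l)\lesssim p/(\nu b^2)\lesssim u$. Thus
$$\mathrm E\,m(M)\le\mathrm E\max_lN_l\le\max_l\mathrm EN_l+\Big\{\sum_l\mathrm{var}(N_l)\Big\}^{1/2}\lesssim m+u.\qquad∎$$

### C.3 A comparison subspace

By the Helmert transformation, we may write $2nS=\mathbb X^T\mathbb X$ and $n(S_2-S_1)=\mathbb X^T\mathbb J\mathbb X$, where $\mathbb J=\mathrm{diag}(-I_{n-1},I_{n-1})$. The matrix $\mathbb X$ has independent rows, with $n-1$ from each $N(0,\Sigma_k)$. By (2.1), $\mathbb X\Gamma_0$ is independent of $\mathbb X\Gamma$, and its law is invariant under orthogonal maps of $\mathbb R^\nu$.

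It follows that, given $M_0$ and $M_1$, the matrix
$$U=M_0^{-1/2}\Gamma_0^TS\Gamma M_1^{-1/2}$$
is distributed as the first $p-u$ rows of a uniform $u$-frame in $\mathbb R^\nu$. The value $J(\Gamma)$ is of order $u(p-u)/n$, which is too large for our purpose. We lower it by a small tilt of the subspace.

**Lemma 5.** *There is an orthonormal $\widetilde G$, depending only on $S$ and $\Gamma$, such that $J(\widetilde G)\lesssim r^2$ and the projection $\widetilde P$ onto $S^{1/2}\mathrm{span}(\widetilde G)$ satisfies $\|\widetilde P-P_*\|\lesssim r$.*

*Proof.* Condition on $M_0$ and $M_1$, and use bases that make them diagonal. Put
$$\rho_{ji}=(M_1)_{ii}/(M_0)_{jj},\qquad\psi(x)=x/\max(x^2,b^2/4).$$
For $y>0$, we have $(1+y)|\psi(y-1)|\lesssim1+1/\max(|\log y|,b)$. Uniformly in $\sigma\in[1/2,2]$, the numbers $(1+\rho_{ji})\psi(\sigma\rho_{ji}-1)$ are therefore $O(\sqrt u)$. By Lemma 4, their squares sum over $j$ to $O(D)$.

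In particular, $\nu^{-1}|\sum_j\psi(\sigma\rho_{ji}-1)|\lesssim\sqrt{pD}/n\le r^2$. The intermediate value theorem gives $\sigma_i\in[1/2,2]$ such that
$$\sigma_i=1+\nu^{-1}\sum_jf_{ji},\qquad f_{ji}=\psi(\sigma_i\rho_{ji}-1).$$
Let $Z_+=f\circ U$ and $Z_-=\rho\circ f\circ U$. By (A.1), $\|Z_+\|+\|Z_-\|+\|U\|\lesssim r$.

Put $Z=M_0^{-1/2}Z_+M_1^{1/2}=M_0^{1/2}Z_-M_1^{-1/2}$, and define
$$G_1=(\Gamma+\Gamma_0Z)M_1^{-1/2},\qquad G_0=(\Gamma_0-\Gamma Z^T)M_0^{-1/2}.$$
These matrices span orthogonal complements. Since $\|U\|\le1/2$, both satisfy $G_k^TSG_k\succeq I/2$. Let $\widetilde G$ be an orthonormal basis of $\mathrm{span}(G_1)$.

By the choice of $\sigma_i$, we have $\mathrm E(U^TZ_+)=\mathrm{diag}(\sigma)-I$. Multiplying out,
$$G_0^TSG_1=\{U+Z_+-Z_-\mathrm{diag}(\sigma)\}-Z_-\{U^TZ_+-\mathrm E(U^TZ_+)\}.$$
The first bracket has entries $U_{ji}\{1-x\psi(x)\}$, where $x=\sigma_i\rho_{ji}-1$. The multiplier lies in $[0,1]$ and vanishes unless $|x|<b/2$. So the expected squared Frobenius norm of this bracket is at most $2u\,m(M_0)/\nu\lesssim r^2$.

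Each entry in column $i$ of $U^TZ_+$ has variance at most $2|f_{\cdot i}|^2/\{\nu(\nu-1)\}$, by the fourth moments of a uniform frame. The second bracket thus has expected squared Frobenius norm $O(u^2D/n^2)=O(r^4)$. Hence $\|G_0^TSG_1\|_F\lesssim r$.

The Schur complement formula gives $J(\widetilde G)=-\log\det(I-B^TB)$, where
$$B=(G_0^TSG_0)^{-1/2}G_0^TSG_1(G_1^TSG_1)^{-1/2}.$$
Thus $J(\widetilde G)\lesssim r^2$. Finally, $S^{1/2}G_1$ differs from the orthonormal basis $S^{1/2}\Gamma M_1^{-1/2}$ of the range of $P_*$ by a matrix of norm $\|Z_+\|\lesssim r$. ∎

### C.4 The noise

Let $\mathcal F$ be generated by $S$ and $\mathbb X\Gamma$. Then $A_*$ and $\widetilde P$ are $\mathcal F$-measurable. We have $\widehat A=V^T\mathbb JV$ with $V=\mathbb X(\mathbb X^T\mathbb X)^{-1/2}$.

Given $\mathcal F$, the frame $VH_*$ is fixed and spans the columns of $\mathbb X\Gamma$. By orthogonal invariance, the restriction of $V$ to the range of $I-P_*$ is a uniform frame in the orthogonal complement of those columns. Since $\mathrm{tr}\,\mathbb J=0$,
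$$\widehat A=A_*+c_*(I-P_*)+\Xi,\qquad|c_*|\le\frac u{\nu-u},\qquad\mathrm E(\Xi\mid\mathcal F)=0.\tag{C.4}$$
By item 2, $\langle B,\Xi\rangle$ is conditionally subgaussian with scale $C\|B\|_F/\sqrt n$ for every $\mathcal F$-measurable $B$. A net argument gives $\|\Xi\|\lesssim r$. For any $B$ of rank at most $2u$,
$$|\langle B,c_*(I-P_*)\rangle|\lesssim r^2\|B\|_F.\tag{C.5}$$

Let $\mathcal T(\varepsilon)$ be the set of symmetric matrices $HBH^T$ such that
$$H^TH=I_u,\qquad\|(I-HH^T)(\log S)H\|_F\le\varepsilon,\qquad\|HBH^T-\Theta_*\|_F\le\varepsilon.$$
Let $\zeta(\varepsilon)$ be the supremum of $|\langle\Theta-\Theta_*,\Xi\rangle|$ over $\Theta\in\mathcal T(\varepsilon)\cup\{\Theta_*\}$.

**Lemma 6.** *Simultaneously for all $\varepsilon\ge r$, we have $\zeta(\varepsilon)\lesssim r^{1/4}\varepsilon^{7/4}$.*

*Proof.* Condition on $\mathcal F$, with $u\,m(S)\lesssim D$ and $\|\Theta_*\|_F\lesssim1$. Use a basis in which $\log S=\mathrm{diag}(x_j)$.

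For a member of $\mathcal T(\varepsilon)$, rotate $H$ so that $H^T(\log S)H=\mathrm{diag}(t_i)$. Then $\sum_{j,i}(x_j-t_i)^2H_{ji}^2\le\varepsilon^2$. Move each $t_i$ to the nearest $x_j$, which raises this bound to at most $4\varepsilon^2$. After sorting the columns, there are at most $\binom{p+u-1}u\le4^p$ choices of $t$. Fix one.

We have $\|B\|_F\le\rho$, where $\rho=C(1+\varepsilon)$ with $C\ge1$. Given $0<\eta\le\varepsilon$, put $k=\varepsilon\rho/\eta\ge1$. Split $H=H^0+H^1$, where $H^0$ keeps the entries with $|x_j-t_i|\le kb$. There are at most $3ku\,m(S)$ such entries.

The remainder is $H^1=K\circ Y$, where $\|Y\|_F\le2\varepsilon$ and
$$K_{ji}=\frac{1\{|x_j-t_i|>kb\}}{|x_j-t_i|},\qquad|K_{\cdot i}|^2\lesssim\frac{u\,m(S)}k,\qquad|K_{ji}|\le\frac{\sqrt u}k.$$
By (A.1) and the dual Sudakov inequality, the possible $H^1$ have an operator-norm net of radius $\varepsilon/k=\eta/\rho\le1$. Its log-cardinality is at most $C\{ku\,m(S)+u^2\}\lesssim kD$. Replacing $H^1$ by a net point changes $HBH^T$ by at most $3\eta$ in Frobenius norm.

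For each net point, the resulting matrix is a cubic polynomial in the $O(kD)$ entries of $(H^0,B)$. It lies within $4\varepsilon$ of $\Theta_*$. Lemma 1 now bounds the Frobenius covering numbers:
$$\log\mathcal N\{\mathcal T(\varepsilon),4\eta\}\lesssim D(1+\varepsilon)\,\frac\varepsilon\eta\,\log\frac{C\varepsilon}\eta.$$
Dudley's inequality gives $\mathrm E\{\zeta(\varepsilon)\mid\mathcal F\}\lesssim r\varepsilon\sqrt{1+\varepsilon}$. Therefore $\sum_{l\ge0}2^{-7l/4}\zeta(2^lr)/r^2$ has bounded conditional expectation. Markov's inequality and the monotonicity of $\zeta$ finish the proof. ∎

### C.5 Completion of the proof

*The objective at $\widetilde G$.* Put $\widetilde A=\widetilde PA_*\widetilde P$. Then $\|\widetilde A-A_*\|_F\le2\|\widetilde P-P_*\|\,\|A_*\|_F\lesssim r$. Since $\langle\Theta(\widetilde A),A_*-\widetilde A\rangle=0$, smoothness gives $\Phi(\widetilde A)\ge\Phi(A_*)-Cr^2$.

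Next use convexity and $\langle\Theta_*,\widehat A-A_*\rangle=0$, followed by (C.4), (C.5) and the conditional subgaussian bound:
$$\Phi(\widetilde P\widehat A\widetilde P)\ge\Phi(\widetilde A)+\langle\Theta(\widetilde A)-\Theta_*,\widehat A-A_*\rangle\ge\Phi(A_*)-Cr^2.$$
Lemmas 3 and 5 and (C.1) give $|(I-\widetilde P')\widehat\delta|\lesssim r$. Hence
$$F(\widehat\Gamma)\le F(\widetilde G)\le-\Phi(A_*)+Cr^2.\tag{C.6}$$

*The objective at $\widehat\Gamma$.* From now on, $P$, $P'$, $P^\circ$ and $J$ refer to $\widehat\Gamma$. Put
$$\widehat\Theta=\Theta(P\widehat AP),\qquad\varepsilon^2=J+\|P\widehat AP-A_*\|_F^2.$$
Strong convexity and $\widehat\Theta=P\widehat\Theta P$ imply
$$\Phi(P\widehat AP)-\Phi(A_*)\le\langle\widehat\Theta-\Theta_*,\widehat A-A_*\rangle-\tfrac12\|P\widehat AP-A_*\|_F^2.$$
Also $\|\widehat\Theta-\Theta_*\|_F\lesssim\varepsilon$. Combining these with (C.2) and (C.4)–(C.6),
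$$\tfrac12\varepsilon^2+\log\{1+|(I-P')\widehat\delta|^2/4\}\le\langle\widehat\Theta-\Theta_*,\Xi\rangle+Cr^2(1+\varepsilon).\tag{C.7}$$

Let $\Theta^\circ=P^\circ\widehat\Theta P^\circ$. We have $\|\widehat\Theta\|\lesssim1$ and $\|\widehat\Theta\|_F\lesssim1+\varepsilon$. Lemma 3 then gives
$$\|\widehat\Theta-\Theta^\circ\|_F\lesssim\varepsilon,\qquad\|\widehat\Theta-\Theta^\circ\|_*\lesssim\varepsilon(1+\varepsilon),\qquad\Theta^\circ\in\mathcal T(C\varepsilon).$$
Put $\bar\varepsilon=\max(\varepsilon,r)$. By Lemma 6 and $\|\Xi\|\lesssim r$, the right side of (C.7) is at most $C\{r^{1/4}\bar\varepsilon^{7/4}+r\bar\varepsilon(1+\bar\varepsilon)\}$. Since $r$ is small, this forces $\varepsilon\lesssim r$, and then $|(I-P')\widehat\delta|\lesssim r$. With Lemma 3 and (C.1), we conclude that
$$\sqrt J+\|\widehat\Theta-\Theta_*\|_F+\|P\widehat AP-OAO^T\|_F+|P\widehat\delta-O\delta|\lesssim r.\tag{C.8}$$

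*The discriminant function.* Let $z=\Sigma^{-1/2}\{x-(\mu_1+\mu_2)/2\}$. Let $\bar z$ be its value at the overall sample mean, so that $|\bar z|\lesssim r$. Then
$$q(x)=\ell(z;\delta,A),\qquad\widehat q(x)=\ell\{W^T(z-\bar z);P\widehat\delta,P\widehat AP\}.$$
In particular, $\widehat\Delta=S^{-1/2}\widehat\Theta S^{-1/2}$ and $\beta=\langle\widehat\Theta,\Psi\rangle$. By (A.3),
$$\widehat q(x)-\beta=\langle W\widehat\Theta W^T,(z-\bar z)(z-\bar z)^T-I\rangle+(W\widehat w)^T(z-\bar z)+\widehat w_0.$$
By (C.8) and the Lipschitz property in Appendix A, $(\widehat\Theta,\widehat w,\widehat w_0)$ is within $Cr$ of $(O\Theta O^T,Ow,w_0)$, where $(\Theta,w,w_0)$ is the true triple. By (C.1), $(W\widehat\Theta W^T,W\widehat w,\widehat w_0)$ is then within $Cr$ of the true triple.

Within each class, $z\sim N(\mp\delta/2,I\mp A)$. So $\|\langle B,zz^T-I\rangle+v^Tz\|_2\lesssim\|B\|_F+|v|$ for all symmetric $B$ and all $v$. This proves $\|\widehat q-\beta-q\|_2\lesssim r$. Finally,
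$$|\beta|\le\sqrt{2u}\,\|\widehat\Theta-\Theta_*\|_F\|\Psi\|+\|\Theta_*\|_F\|P_*\Psi P_*\|_F\lesssim r\sqrt{up/n}+r.\qquad∎$$

## D Proof of Proposition 3

Given the first sample,
$$\widehat\beta-\beta=\langle W\widehat\Theta W^T,\Sigma^{-1/2}S'\Sigma^{-1/2}-I\rangle$$
has mean $O(\sqrt u/n)$ and variance $O(1/n)$. So $|\widehat\beta-\beta|\lesssim r$. Both claims now follow from Proposition 2 and the next lemma.

**Lemma 7.** *Assume (2.2) and (2.3). If $h$ is a polynomial of degree at most two with $\|h\|_2\le\varepsilon$, then the rule based on the sign of $q+h$ has excess error at most $C\varepsilon^2$.*

*Proof.* The excess error is at most $\mathrm E[|q|1\{|q|\le|h|\}]$. Work within one class, in coordinates $\xi\sim N(0,I)$. There $\|q\|_2\lesssim1$ and $\mathrm E|\nabla q|^{-4}\lesssim1$.

Let $q_t$ be $q$ truncated to $[-t,t]$, and let $v=\nabla q/(|\nabla q|^2+a)$ with $a>0$. For $f=1$ or $f=h^4$, integration by parts gives
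$$\mathrm E[f\,1\{|q|\le t\}\,v^T\nabla q]=\mathrm E[q_t\{f(\xi^Tv-\operatorname{div}v)-v^T\nabla f\}].$$
Here $|v|\le|\nabla q|^{-1}$ and
$$|\xi^Tv-\operatorname{div}v|\le\big(|\xi^T\nabla q-\mathrm{tr}\nabla^2q|+2\|\nabla^2q\|\big)|\nabla q|^{-2}.$$
The polynomial $\xi^T\nabla q-\mathrm{tr}\nabla^2q$ has $L^2$ norm at most $2\|q\|_2$. Apply Hölder's inequality and item 1, and let $a\downarrow0$. This gives
$$\Pr(|q|\le t)\lesssim t,\qquad\mathrm E[h^41\{|q|\le t\}]\lesssim t\varepsilon^4.$$
Therefore
$$\mathrm E[|q|1\{|q|\le|h|\}]\le\varepsilon\Pr(|q|\le\varepsilon)+\sum_{l\ge0}\frac{\mathrm E[h^41\{|q|\le2^{l+1}\varepsilon\}]}{(2^l\varepsilon)^3}\lesssim\varepsilon^2.\qquad∎$$

## E Proof of Proposition 4

Constants may now also depend on $\tau$. Put $\varrho^2=p/n$. The assumptions give
$$u\to\infty,\qquad r\to0,\qquad r^2=o(\varrho),\qquad\sqrt u\,\varrho^2\to\infty.$$
Since $D\ge u^2$, they also give $p\gg u^{7/4}$, and hence $\sqrt{u/n}=o(\varrho^2)$.

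Take the common mean to be zero, and let $s=\tau/\sqrt u$ and $\theta=s/(1-s^2)$. Then
$$q(x)=\theta|\Gamma^Tx|^2-u\operatorname{artanh}s,$$
and $|\Gamma^TX|^2\sim(1\mp s)\chi_u^2$ in the two classes. The left sides of (2.2) and (2.3) tend to $\tau^2/4$ and $(2\tau)^{-4}$. Within each class, $q(X)$ converges in law to $N(\mp\tau^2,2\tau^2)$. This gives the limit of the Bayes error, and Proposition 3 covers the corrected rule.

By Proposition 2, it remains to show that $\beta=\langle\widehat\Theta,\Psi\rangle\to\infty$ in probability. The original rule then chooses class 2 with probability tending to one.

*The lowest sample eigenvectors.* Let $\Pi$ project onto the eigenvectors for the $u$ smallest eigenvalues of $S$. These eigenvalues are $1+o(1)$, and the others eventually exceed 3. Since $\Sigma\Gamma=\Gamma$,
$$(S^{-1}-I)S^{1/2}\Gamma=\Psi W^{-1}\Gamma,$$
and so $\|(I-\Pi)P_*\|\lesssim r$. By (C.1) and (C.8), $\|\widehat\Theta-\theta P_*\|_F\lesssim r$. As $\theta\sqrt u$ is bounded,
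$$\|\widehat\Theta-\theta\Pi\|_F\lesssim r.\tag{E.1}$$

*The main term.* We have $(\Gamma^TS^{-1}\Gamma)^{-1}=M_1^{1/2}(I-U^TU)M_1^{1/2}$. Both $\|M_1-I\|$ and $\|U^TU-(p-u)I/\nu\|$ are $O(\sqrt{u/n})$, the latter by item 2 and a net. Thus $\Gamma^TS^{-1}\Gamma\succeq(1+c\varrho^2)I$.

By the Courant–Fischer theorem, the $u$ largest eigenvalues of $S^{-1}$ are at least $1+c\varrho^2$. Since $\Sigma\succeq I$, we have $\Psi\succeq S^{-1}-I$, and so $\Pi\Psi\Pi\succeq c\varrho^2\Pi$.

Let $t=\mathrm{tr}(\Pi\Psi)\ge cu\varrho^2$. Positivity gives $\|\Pi\Psi\Pi\|_F^2\le t\|\Psi\|\lesssim t\varrho$. By (E.1),
$$\langle\widehat\Theta,\Pi\Psi\Pi\rangle\ge\theta t-Cr\sqrt{t\varrho}\ge\theta t\,(1-Cr/\sqrt\varrho)\gtrsim\sqrt u\,\varrho^2.\tag{E.2}$$

*The remainder.* Let $\vartheta_i$ be the principal angles between $P$ and $\Pi$. Since $(I-P)\widehat\Theta=0$, (E.1) gives $\sum_i\sin^2\vartheta_i\lesssim ur^2$.

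By Lemma 3 and (C.8), the commutator of $P^\circ$ and $\log S$ has Frobenius norm $O(r)$. The eigenvalues of $\log S$ on $\Pi$ and on $I-\Pi$ are separated by at least $\log2$. Hence $\|(I-\Pi)P^\circ\Pi\|_F\lesssim r$. Using Lemma 3 again,
$$\sum_i\sin^2\vartheta_i\cos^2\vartheta_i=\|(I-\Pi)P\Pi\|_F^2\lesssim r^2.$$

Split $P=P_1+P_2$ along its principal vectors, with $P_1$ collecting the angles at most $\pi/4$. Then $\|(I-\Pi)P_1\|_F\lesssim r$ and $\mathrm{rank}(P_2)\lesssim ur^2$. The matrix $(I-\Pi)P_1\widehat\Theta$ has nuclear norm $O(r)$. The matrix
$$(I-\Pi)P_2\widehat\Theta=(I-\Pi)\widehat\Theta-(I-\Pi)P_1\widehat\Theta$$
has Frobenius norm $O(r)$ by (E.1), and so has nuclear norm $O(r^2\sqrt u)$. Consequently
$$|\langle\widehat\Theta,\Psi-\Pi\Psi\Pi\rangle|\le2\|\Psi\|\,\|(I-\Pi)\widehat\Theta\|_*\lesssim\varrho\,(r+r^2\sqrt u)=o(\sqrt u\,\varrho^2).$$
With (E.2), this gives $\beta\gtrsim\sqrt u\,\varrho^2\to\infty$ with probability at least $1-\alpha$. Since $\alpha$ is arbitrary, the proof is complete. ∎

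## References

Abrahamsen, T. J. and Hansen, L. K. (2011). A cure for variance inflation in high dimensional kernel principal component analysis. *Journal of Machine Learning Research*, 12:2027–2044.

Bing, X. and Wegkamp, M. (2022). Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. arXiv:2210.14347.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49:1537–1568.

Chen, Y.-J. and Tang, M. (2021). Classification of high-dimensional data with spiked covariance matrix structure. arXiv:2110.01950.

Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *Journal of the American Statistical Association*, 104:197–208.

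Cook, R. D., Helland, I. S., and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, 75:851–877.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, 20:927–960.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

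Lee, S., Zou, F., and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Annals of Statistics*, 38:3605–3629.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

Sifaou, H., Kammoun, A., and Alouini, M.-S. (2020). High-dimensional quadratic discriminant analysis under spiked covariance model. arXiv:2006.14325.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15.

Yang, Q. and Cheng, G. (2018). Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.

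Zhang, X. and Mai, Q. (2019). Efficient integration of sufficient dimension reduction and prediction in discriminant analysis. *Technometrics*, 61:259–272.

Zhu, G. and Su, Z. (2020). Envelope-based sparse partial least squares. *Annals of Statistics*, 48:161–182.
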